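# Online Learning with Non-Convex Losses: Optimal Non-Stationary Regret from Gradient Directions and Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary regret for weakly pseudo-convex losses in $\mathbf R^n$ whose minimizers have path length at most $V_T$. Gao, Li and Zhang [2018] proved an $O(\sqrt{T+V_TT})$ bound for known $V_T$. Their two-point bandit result also needs Lipschitz gradients and an error bound. We first remove all three requirements: one possibly noisy comparison per period gives regret $O(\sqrt{nT(1+V_T)})$. For $\log T\lesssim n\le T/(1+V_T)$ this is optimal, even among players who see both function values exactly.

We then show that the same algorithm gains from an error bound. If the losses grow with order $\theta$ around their minimizers, the drift term of its regret falls to $\tilde O\big(T^{\frac{\theta-1}{2\theta-1}}(nV_T)^{\frac{\theta}{2\theta-1}}\big)$, and the remaining term is polylogarithmic in $T$ for $\theta\le2$. With gradient feedback, $n$ is replaced by $1$. The algorithms know neither $\theta$ nor $V_T$, and we prove lower bounds that match up to a factor $\log^2T$ for every fixed $\theta\ge1$.

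## 1 Introduction

In online convex optimization, a player repeatedly selects a point $x_t$ from a convex set $\mathcal X\subset\mathbf R^n$ and then pays a loss $f_t(x_t)$. Against the best fixed point, regret $O(\sqrt T)$ is attainable [Zinkevich, 2003]. In a drifting environment a more demanding benchmark is natural, the *non-stationary regret* [Besbes et al., 2015]
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad x_t^*\in\arg\min_{\mathcal X}f_t .$$
The drift is limited by a path budget,
$$\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|\le V_T. \tag{1}$$

For convex losses, Yang et al. [2016] obtained the rate $\sqrt{TV_T}$ from noisy gradients or two function values. Zhang et al. [2018] attained $\sqrt{T(1+V_T)}$ without knowing $V_T$, and Zhao et al. [2021] did so with two-point feedback. Dimension-free bounds linear in $V_T$ are known for smooth losses that are strongly convex [Mokhtari et al., 2016], or convex with interior minimizers [Yang et al., 2016].

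Our starting point is the non-convex theory of Gao, Li and Zhang [2018]. They introduced *weak pseudo-convexity* (WPC) and proved regret $O(\sqrt{T+V_TT})$ for normalized gradient descent tuned with $V_T$. They obtained the same order from two function values, assuming Lipschitz gradients and the error bound $\|x-x_t^*\|\le D\|\nabla f_t(x)\|^\gamma$. They left open the cases of unknown $V_T$ and of noisy, non-smooth losses. Later work treats quasar-convex losses [Pun and Shames, 2024; Lara and Vega, 2024], which are WPC when Lipschitz.

We describe the regret through an *acute angle condition of order* $\theta\in[1,\infty]$, where $\theta=\infty$ means no condition beyond WPC. Put $\vartheta=\max\{\theta,2\}$ and
$$\Gamma_\theta(d)=T\Big(\frac{dV_T}{T}\Big)^{\frac{\theta}{2\theta-1}}+T\Big(\frac dT\Big)^{\frac{\vartheta}{2\vartheta-2}}, \tag{2}$$
with both exponents equal to $1/2$ at $\theta=\infty$. We prove regret $\tilde O(\Gamma_\theta(1))$ with gradients and $\tilde O(\Gamma_\theta(n))$ with one comparison per period. This improves on Gao et al. [2018] in four ways.

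- **Fewer assumptions.** The bandit bound $O(\sqrt{nT(1+V_T)})$ holds for all Lipschitz WPC losses, with no logarithmic factor and with $V_T$ unknown. All queries lie in $\mathcal X$, and comparisons may be randomly flipped.
- **A better exponent under their error bound.** If the minimizers stay away from the boundary, then for fixed $n$ the regret is $\tilde O\big(T^{\frac1{2+\gamma}}V_T^{\frac{1+\gamma}{2+\gamma}}+T^{(1-\gamma)_+/2}\big)$ for every $\gamma>0$.
- **No power of $T$ under their acute angle condition.** The regret is $O((1+V_T)\log^2T)$ with gradients and $O(n(1+V_T)\log^2T)$ with comparisons.
- **Lower bounds.** The rate $\Gamma_\theta(n)$ is necessary with two exact function values once $n\gtrsim\log T$. The rate $\Gamma_\theta(1)$ is necessary with gradients in high dimension.

Three other lines of work are close. First, for strongly convex losses the rate $\tilde O(1+T^{1/3}V_T^{2/3})$ is due to Baby and Wang [2021], with dimension-free versions by Y. Wang et al. [2026] and Y.-H. Wang et al. [2026]. Running these methods on a quadratic surrogate would give our first-order exponents for $\theta\ge2$, provided its curvature is tuned to the unknown parameters. That reduction does not give the faster rates for $\theta<2$.

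Second, when $V_T=0$ the first-order problem reduces to the cutting-plane game of Gollapudi et al. [2021], whose minimax regret is $\Theta(\sqrt n)$ [Gupta et al., 2026]. Our lower bound shows that two function values admit no comparable guarantee: regret $\mathrm{poly}(n,\log T)$ is impossible for WPC losses even with a fixed minimizer.

Third, comparison-based descent has been analyzed for a fixed convex problem under smoothness [Saha et al., 2021] or regularity of the level sets [Scheinberg and Xiong, 2026]. Our estimator needs none of these properties.

Section 2 fixes the assumptions. Sections 3 and 4 treat first-order and zeroth-order feedback. Section 5 proves the lower bounds, and Section 6 states what remains open.

## 2 Problem Setup

The set $\mathcal X$ is compact and convex. We scale it to lie in the unit ball and work in its affine hull, so that it has an interior. Write $B(x,\rho)$ for a closed ball and $\Pi$ for Euclidean projection. Throughout, $T\ge2$ and $\ell=\log_2T$. The letters $c,C$ denote positive absolute constants that may change between lines.

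**Definition 1 (Bounded Gradient).** Each loss $f$ is $M$-Lipschitz on $\mathcal X$. The symbol $\nabla f(x)$ denotes the gradient where it exists. On the remaining null set it denotes a prescribed vector, such as a subgradient.

For a loss $f$ with designated minimizer $x^*$, define the *margin*
$$a_f(x)=\frac{\nabla f(x)^\top(x-x^*)}{\|\nabla f(x)\|},$$
with $a_f(x)=0$ if $\nabla f(x)=0$. Note that $a_f\le2$.

**Definition 2 (Weak Pseudo-Convexity; Gao et al., 2018).** The loss $f$ is WPC with constant $K$ if $f(x)-f(x^*)\le Ka_f(x)$ for all $x\in\mathcal X$.

**Definition 3 (Acute Angle of Order $\theta$).** For $\theta\in[1,\infty)$ and $\mu\in(0,1]$, this condition holds if $a_f(x)\ge\mu\|x-x^*\|^\theta$ for all $x\in\mathcal X$.

Order $1$ is the acute angle condition of Gao et al. [2018]. Higher orders arise from error bounds. The passage from an error bound to growth below is the standard variational argument of Ekeland [1974].

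**Proposition 1.** *Let $f$ be WPC with constant $K$.*

*(i) If $f(x)-f(x^*)\ge K\mu\|x-x^*\|^\theta$ on $\mathcal X$, then Definition 3 holds.*

*(ii) Suppose that $f$ is differentiable, that $\|x-x^*\|\le D\|\nabla f(x)\|^\gamma$ on $\mathcal X$, and that $B(x^*,\varrho)\subset\mathcal X$. Then Definition 3 holds with*
$$\theta=1+1/\gamma,\qquad \mu=\min\{1,K^{-1}D^{-1/\gamma}(\varrho/6)^\theta\}.$$

*Proof.* Part (i) is immediate. For (ii), let $x\ne x^*$, $x'=x^*+\frac\varrho3(x-x^*)$ and $\rho=\|x'-x^*\|/2$. The ball $B(x',\rho)$ lies in $\mathcal X$, and $\|\nabla f\|\ge(\rho/D)^{1/\gamma}$ on it.

Take $0<s<(\rho/D)^{1/\gamma}$ and minimize $f(y)+s\|y-x'\|$ over this ball. An interior minimizer would have $\|\nabla f\|\le s$, so the minimizer is on the boundary. Hence $f(x')\ge f(x^*)+s\rho$. By WPC, $f$ is nondecreasing along rays from $x^*$. Therefore $f(x)-f(x^*)\ge D^{-1/\gamma}\rho^\theta$, and (i) applies. □

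As an example, Gao et al. show that $x_1^2+|x_2|^{3/2}$ violates their acute angle condition. Its gradient is also not Lipschitz. With $s=|x_1|$ and $t=|x_2|^{1/2}$, its margin on the unit disc is at least
$$c\,\frac{s^2+t^3}{\max\{s,t\}}\ge c\max\{s^{4/3},t^2\}.$$
It therefore has order $4/3$, for which $\Gamma_\theta(1)=T^{1/5}V_T^{4/5}+1$.

From now on all losses satisfy Definitions 1 and 2 with common constants, and their designated minimizers satisfy (1) surely. The pair $(f_t,x_t^*)$ may depend on earlier periods. We write $r_t=\|x_t-x_t^*\|$. A quantity is *predictable* if it is determined by the past together with $(f_t,x_t^*)$, and $\mathsf E_t$ is the corresponding conditional expectation.

## 3 The First-Order Setting

In period $t$ the player chooses $x_t$, pays $f_t(x_t)$, and observes $\nabla f_t(x_t)$. We use only the direction $G_t=\nabla f_t(x_t)/\|\nabla f_t(x_t)\|$, taken to be $0$ if the gradient vanishes.

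The algorithm maintains *trackers*. Each runs gradient descent in a small ball around an earlier decision and pulls the next decision toward itself with a bounded force. Some trackers have a dead zone in which they exert no force. Dead zones ensure that a coarse scale incurs no cost while the player is much closer than that scale to the minimizer.

Several ingredients are borrowed. The multiplicative update is Prod [Cesa-Bianchi et al., 2007], and weighting by learning rates comes from MetaGrad [van Erven and Koolen, 2016]. Experts that sleep or start late appear in Freund et al. [1997] and Hazan and Seshadhri [2009]. Playing where the forces cancel follows the idea of defensive forecasting [Vovk et al., 2005].

A tracker is an index $i=(s,k,j,b)$ of integers with
$$1\le s<T,\qquad 0\le k\le\lceil\ell\rceil+4,\qquad 0\le j\le\ell/2,\qquad b\in\{0,3\}.$$
Its radius, rate, prior and domain are
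$$\lambda_i=2^{2-k},\qquad \eta_i=\frac{2^{j-1}}{\sqrt T},\qquad \pi_i=\frac{2^{-k-j-3}}{s(s+1)},\qquad \mathcal Z_i=\mathcal X\cap B(x_s,\lambda_i).$$
Thus $\eta_i\le1/2$, $\sum_i\pi_i\le1$ and $\ln(2/\pi_i)\le C\ell$. Its activity at distance $r$ is
$$w_i(r)=\frac1r\min\big\{1,(r/\lambda_i-b)_+\big\},$$
extended continuously to $r=0$. We have $0\le w_i(r)\le1/\lambda_i$ and $rw_i(r)\le1$.

**Algorithm 1: Online Normalized Multiscale Tracking (ONMT)**

*Input:* $\mathcal X$ and $T$. For $t=1,\dots,T$:

1. Choose $x_t\in\mathcal X$ such that, with $w_{i,t}=w_i(\|x_t-z_{i,t}\|)$,
$$\Big\|\sum_{i:\,s<t}\eta_iW_{i,t}\,w_{i,t}\,(x_t-z_{i,t})\Big\|\le\frac1T. \tag{3}$$
2. Receive a vector $G_t$ with $\|G_t\|\le1$.
3. For each tracker with $s<t$, set
$$W_{i,t+1}=W_{i,t}\big(1+\eta_iw_{i,t}G_t^\top(x_t-z_{i,t})\big),\qquad z_{i,t+1}=\Pi_{\mathcal Z_i}\big(z_{i,t}-\eta_i\lambda_i^2w_{i,t}G_t\big).$$
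4. Start each tracker with $s=t$ at $W_{i,t+1}=\pi_i$ and $z_{i,t+1}=x_t$.

The weights stay positive, and Step 1 is a convex problem. Indeed, $rw_i(r)$ is continuous and nondecreasing, so the vector in (3) is the gradient of the convex function
$$x\mapsto\sum_i\eta_iW_{i,t}\int_0^{\|x-z_{i,t}\|}rw_i(r)\,dr .$$
Projection onto $\mathcal X$ does not increase this function, so its gradient vanishes at some point of $\mathcal X$. There are $O(T\ell^2)$ terms and the gradient is $O(T)$-Lipschitz. Hence polynomially many projected gradient steps achieve (3).

**Theorem 1.** *ONMT satisfies all of the following.*

*(a)* $\mathrm{Regret}_T\le CK\sqrt{T(1+V_T)}$.

*(b)* $\mathrm{Regret}_T\le CK\Big(\ell\sqrt{\sum_tr_t(r_t+V_T)}+\ell^2(1+V_T)\Big)$.

*(c) If the losses satisfy Definition 3, then* $\mathrm{Regret}_T\le CK\mu^{-1}\ell^2\,\Gamma_\theta(1)$.

The rate in (a) also follows by giving normalized gradients to the algorithm of Zhang et al. [2018]. The main point is (b), which replaces the radius of $\mathcal X$ by the actual distances to the minimizers. We need two lemmas.

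**Lemma 1.** *Let tracker $i$ have start time $s$. Suppose that $x_t^*\in\mathcal Z_i$ for $s<t\le q$, and let $P$ be the path length of these minimizers. Let $N$ count the periods in this range with $w_{i,t}>0$. Then, surely,*
$$\sum_{t=s+1}^qw_{i,t}G_t^\top(x_t-x_t^*)\le\frac{\ln(2/\pi_i)+2+2P/\lambda_i}{\eta_i}+\frac32\eta_iN .$$

*Proof.* By (3), Step 3 raises the total weight by at most $1/T$ per period. Hence every weight is at most $2$. Drop the index $i$. Applying $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ to the weight update gives
$$\sum_tw_tG_t^\top(x_t-z_t)\le\frac{\ln(2/\pi)}\eta+\eta N .$$
Since projection is nonexpansive and $w_t\le1/\lambda$,
$$w_tG_t^\top(z_t-x_t^*)\le\frac{\|z_t-x_t^*\|^2-\|z_{t+1}-x_t^*\|^2}{2\eta\lambda^2}+\frac\eta2\mathbf 1\{w_t>0\}.$$
The set $\mathcal Z$ has diameter at most $2\lambda$, so the numerators sum to at most $4\lambda^2+4\lambda P$. Adding the two bounds proves the lemma. □

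The next lemma allows random $G_t$, so that it also serves in Section 4.

**Lemma 2.** *Let $d\ge1$, and let $m_t\in[0,2]$ be predictable with*
$$\mathsf E_t[G_t]^\top(x_t-x_t^*)\ge\frac{m_t}{\sqrt d}-\frac1T. \tag{4}$$
*Then $Q=\mathsf E\sum_tm_t$ satisfies:*

*(a)* $Q\le C\sqrt{dT(1+V_T)}$;

*(b)* $Q\le C\sqrt d\,\Big(\ell\sqrt{\mathsf E\sum_tr_t(r_t+V_T)}+\ell^2(1+V_T)\Big)$;

*(c) if $m_t\ge\mu(r_t-1/T)_+^\theta$ for all $t$, then* $Q\le C\mu^{-1}\ell^2\,\Gamma_\theta(d)$.

*Proof.* Write $V=V_T$. We may assume $V\le2T$. If $A>0$ and $0\le B\le AT$, the largest available rate $\eta$ not exceeding $\min\{1/2,\sqrt{A/B}\}$ satisfies
$$A/\eta+B\eta\le3\sqrt{AB}+4A. \tag{5}$$

*Part (a).* The tracker $(1,0,j,0)$ has domain $\mathcal X$ and constant activity $1/4$. It also has
$$\ln(2/\pi_i)/\eta_i\le2\sqrt T(j+5)2^{-j}\le10\sqrt T .$$
Lemma 1 and (4) give $Q/\sqrt d\le C\big(\sqrt T+(1+V)/\eta+\eta T\big)$. Now apply (5).

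*Part (b).* Fix $k\in\{0,\dots,\lceil\ell\rceil\}$ and put $\rho=\rho_k=2^{-k-3}$. Call period $t$ *near* if $r_t\le\rho$, and a *shell period* if $12\rho<r_t\le24\rho$. Let $N_k$ be the number of periods that are not near. Fix a deterministic rate index $j$, with rate $\eta$.

Divide time into blocks. A new block begins at the first period in which the path length since the start of the current block exceeds $\rho$. There are at most $1+V/\rho$ blocks, and the path length inside each is at most $\rho$. In each block we assign at most two trackers.

- *Before the first near period.* If this phase contains a shell period, let $s'$ be the first one. Assign tracker $(s',k,j,0)$, of radius $32\rho$, to the later periods of the phase. In those periods $\|x_t^*-x_{s'}\|\le25\rho$, so $x_t^*$ lies in its domain. In a shell period, $\|x_t-z_{i,t}\|\le(24+25+32)\rho$, and so $w_{i,t}\ge1/(81\rho)$.
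- *After the first near period $s$.* Assign tracker $(s,k+4,j,3)$, of radius $2\rho$, to the rest of the block. Here $\|x_t^*-x_s\|\le2\rho$, so $x_t^*$ lies in its domain and $\|z_{i,t}-x_t^*\|\le4\rho$. In a near period, $\|x_t-z_{i,t}\|\le5\rho$, so $w_{i,t}=0$. In a shell period, $8\rho<\|x_t-z_{i,t}\|\le28\rho$, so $w_{i,t}\ge1/(28\rho)$.

Let $\bar w_t$ be the activity of the assigned tracker, or $0$ if there is none. It is predictable, is at most $1/(2\rho)$, and vanishes in near periods. Summing Lemma 1 over the assigned trackers gives
$$\sum_t\bar w_tG_t^\top(x_t-x_t^*)\le\frac{C\ell(1+V/\rho)}\eta+\frac32\eta N_k. \tag{6}$$

We have $81\rho\,\bar w_t\ge1$ in every shell period except the periods $s'$. In each of those, (4) gives $m_t/\sqrt d\le24\rho+1/T\le40\rho$. Using $m_t\ge0$, (4) and (6), we obtain
$$\mathsf E\sum_{t\text{ shell}}\frac{m_t}{\sqrt d}\le40(\rho+V)+81\rho\,\mathsf E\sum_t\bar w_t\frac{m_t}{\sqrt d}\le C\Big(1+\frac{\ell(\rho+V)}\eta+\eta\rho\,\mathsf EN_k\Big).$$
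By (5), a suitable $j$ bounds this by
$$C\Big(1+\ell(\rho_k+V)+\sqrt{\ell\,\rho_k(\rho_k+V)\,\mathsf EN_k}\Big).$$

Periods that lie in no shell have $r_t\le1.5/T$ and contribute at most $2.5$ to $Q/\sqrt d$. Summing geometric series shows that
$$\sum_k\rho_k(\rho_k+V)N_k\le2\sum_tr_t(r_t+V).$$
Part (b) follows by summing over the $O(\ell)$ scales with the Cauchy–Schwarz inequality.

*Part (c).* Put $q=Q/T$ and $\bar r_t=(r_t-1/T)_+$. Then
$$\sum_tr_t(r_t+V)\le2\sum_t\bar r_t^2+V\sum_t\bar r_t+2+V.$$
Since $\bar r_t^\vartheta\le2\bar r_t^\theta$, Jensen's inequality yields
$$\mathsf E\sum_t\bar r_t\le T(q/\mu)^{1/\theta},\qquad \mathsf E\sum_t\bar r_t^2\le T(2q/\mu)^{2/\vartheta}.$$
Thus (b) implies
$$q\le C\max\Big\{\ell\sqrt{\tfrac{dV}T}\,(q/\mu)^{\frac1{2\theta}},\ \ \ell\sqrt{\tfrac dT}\,(q/\mu)^{\frac1\vartheta},\ \ \ell^2\tfrac{d(1+V)}T\Big\}.$$
The first two cases give, respectively,
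$$q\le\mu^{-\frac1{2\theta-1}}\big(C^2\ell^2dV/T\big)^{\frac\theta{2\theta-1}}\qquad\text{and}\qquad q\le\mu^{-\frac1{\vartheta-1}}\big(C^2\ell^2d/T\big)^{\frac\vartheta{2\vartheta-2}}.$$
Each of the four outer exponents has absolute value at most $1$, so (c) holds in these cases. In the third case, combine $q\le2$ with the inequality $\min\{1,y\}\le y^p$ for $p\in(0,1]$. □

*Proof of Theorem 1.* Apply Lemma 2 with $d=1$ and $m_t=a_{f_t}(x_t)$. By WPC, $\mathrm{Regret}_T\le K\sum_tm_t$. □

## 4 The Zeroth-Order Setting

The player now chooses two points $y_t,y_t'\in\mathcal X$ and pays for both:
$$\mathrm{ERegret}_T=\mathsf E\sum_{t=1}^T\big(f_t(y_t)+f_t(y_t')-2f_t(x_t^*)\big).$$
Our algorithm observes only
$$o_t=\zeta_t\,\mathrm{sign}\big(f_t(y_t)-f_t(y_t')\big),$$
where $\mathrm{sign}(0)=0$ and $\zeta_t\in\{\pm1\}$ is independent noise with unknown mean $\nu\in(0,1]$. Two exact values supply this feedback with $\nu=1$.

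Gao et al. [2018] use such a sign to approximate the normalized gradient. This requires the linear Taylor term to dominate, which is why they assume smoothness and an error bound. Lemma 2 asks only for correlation with $x_t-x_t^*$. We obtain it from the divergence theorem, used for gradient estimation by Flaxman et al. [2005], together with an $L^1$ Poincaré inequality. The proof of the latter is the rotation argument of Maurey and Pisier [Pisier, 1986].

Let $\mathsf E_B$ and $\mathsf E_S$ denote uniform averages over the unit ball and the unit sphere.

**Lemma 3.** *Let $p\ge2$. Let $F$ be Lipschitz on the unit ball of $\mathbf R^p$, with mean zero on every sphere centered at the origin. Then*
$$\mathsf E_B\|\nabla F\|\ge\frac{2\sqrt{p-1}}\pi\,\mathsf E_B|F| .$$

*Proof.* For almost every $s\in(0,1)$, $F$ is differentiable at almost every point of the sphere of radius $s$. Fix such an $s$, and let $\omega,\omega'$ be independent uniform unit vectors. Write $\omega'=\omega\cos\phi+\omega^\perp\sin\phi$. Here $(\omega,\omega^\perp)$ is a uniform orthonormal pair, independent of $\phi\in[0,\pi]$, and $\mathsf E\phi=\pi/2$.

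Put $g(\psi)=\omega\cos\psi+\omega^\perp\sin\psi$. For each fixed $\psi$, the pair $(g(\psi),g'(\psi))$ is again uniform orthonormal. Hence
$$\mathsf E\big|\nabla F(sg(\psi))^\top g'(\psi)\big|\le\frac{\mathsf E\|\nabla F(s\omega)\|}{\sqrt{p-1}}.$$
By Jensen's inequality and integration along the arc,
$$\mathsf E|F(s\omega)|\le\mathsf E|F(s\omega)-F(s\omega')|\le\frac{\pi s}{2\sqrt{p-1}}\,\mathsf E\|\nabla F(s\omega)\| .$$
Averaging over $s$ with density $ps^{p-1}$ completes the proof. □

**Theorem 2.** *Let $f$ be Lipschitz with $a_f\ge m\ge0$ on $B(\bar x,\tau)\subset\mathcal X$. Let $(v,v')$ be uniform on the unit sphere of $\mathbf R^{2n}$, and put*
$$G=\mathrm{sign}\big(f(\bar x+\tau v)-f(\bar x+\tau v')\big)\,\frac{v-v'}{\sqrt2}.$$
*Then $\|G\|\le1$ and*
$$\mathsf E[G]^\top(\bar x-x^*)\ge\frac m{5\sqrt n}-\tau .$$

*Proof.* The norm bound follows from $\|v\|^2+\|v'\|^2=1$. For $\omega=(v,v')$ in the unit ball, write $y=\bar x+\tau v$ and $y'=\bar x+\tau v'$. Define
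$$h(\omega)=f(y)-f(y'),\qquad Y(\omega)=\big(y-x^*,\,-(y'-x^*)\big).$$
The field $Y$ has divergence $n\tau-n\tau=0$. Almost everywhere,
$$\nabla h^\top Y=\tau\nabla f(y)^\top(y-x^*)+\tau\nabla f(y')^\top(y'-x^*)\ge m\|\nabla h\| .$$

For $k>0$ let $F=\tanh(kh)$, so that $\nabla F^\top Y\ge m\|\nabla F\|$. Exchanging $v$ and $v'$ changes the sign of $F$, so Lemma 3 applies with $p=2n$. The divergence theorem gives
$$\mathsf E_S[F\,Y^\top\omega]=\frac1{2n}\mathsf E_B[\nabla F^\top Y]\ge\frac{m\sqrt{2n-1}}{\pi n}\,\mathsf E_B|F|\ge\frac m{\pi\sqrt n}\,\mathsf E_B|F| .$$

If $m>0$, then $\nabla h\ne0$ almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so $h\ne0$ almost everywhere and $\mathsf E_B|F|\to1$ as $k\to\infty$. For every $m\ge0$, dominated convergence therefore yields
$$\mathsf E_S[\mathrm{sign}(h)\,Y^\top\omega]\ge\frac m{\pi\sqrt n}.$$
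Finally, $Y^\top\omega=(v-v')^\top(\bar x-x^*)+\tau(\|v\|^2-\|v'\|^2)$. The last term has absolute value at most $\tau$, and $\sqrt2\,\pi<5$. □

**Algorithm 2: Bandit Online Normalized Multiscale Tracking (BONMT)**

*Input:* $\mathcal X$, $T$, and any ball $B(x^\circ,\tau_0)\subset\mathcal X$ with $\tau_0>0$. Set $\alpha=1/(4T^2)$ and $\tau=\alpha\tau_0$. For $t=1,\dots,T$:

1. Obtain $x_t$ from ONMT and set $\bar x_t=(1-\alpha)x_t+\alpha x^\circ$.
2. Draw $(v_t,v_t')$ uniformly from the unit sphere of $\mathbf R^{2n}$.
3. Play $y_t=\bar x_t+\tau v_t$ and $y_t'=\bar x_t+\tau v_t'$, and observe $o_t$.
4. Pass $G_t=o_t(v_t-v_t')/\sqrt2$ to ONMT.

**Theorem 3.** *Let $d=n/\nu^2$. For all $M$-Lipschitz WPC losses, BONMT queries only points of $\mathcal X$ and satisfies*
$$\mathrm{ERegret}_T\le CK\sqrt{dT(1+V_T)}+M/T .$$
*If the losses also satisfy Definition 3, the same algorithm satisfies*
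$$\mathrm{ERegret}_T\le CK\mu^{-1}\ell^2\,\Gamma_\theta(d)+M/T .$$

*Proof.* The ball $B_t=B(\bar x_t,\tau)$ equals $(1-\alpha)x_t+\alpha B(x^\circ,\tau_0)$. It therefore lies in $\mathcal X$, within distance $2\alpha$ of $x_t$. Let
$$m_t=\min_{y\in B_t}\max\Big\{\frac{f_t(y)-f_t(x_t^*)}K,\ \mu\|y-x_t^*\|^\theta\Big\},$$
omitting the second entry if Definition 3 is not assumed. Then $m_t\in[0,2]$ is predictable, and $a_{f_t}\ge m_t$ on $B_t$. By Theorem 2,
$$\mathsf E_t[G_t]^\top(x_t-x_t^*)\ge\frac{\nu m_t}{5\sqrt n}-\tau-2\alpha\ge\frac{m_t}{\sqrt{25d}}-\frac1T .$$
Under Definition 3 we also have $m_t\ge\mu(r_t-1/T)_+^\theta$.

Every point of $B_t$ has excess loss at most $Km_t+2M\tau$. Hence $\mathrm{ERegret}_T\le2K\,\mathsf E\sum_tm_t+M/T$. Apply Lemma 2 with $25d$ in place of $d$, and note that $\Gamma_\theta(25d)\le25\Gamma_\theta(d)$. □

Combining Theorem 3 with Proposition 1(ii) gives the error-bound rate stated in the introduction. In particular, for $\gamma=1$ and $\nu=1$ the regret is $\tilde O\big(n+T^{1/3}(nV_T)^{2/3}\big)$.

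## 5 The Lower Bounds

Let $\mathcal X$ be the unit ball. We allow randomized players and consider two models.

- *First order.* The player sees $f_t(x_t)$ and $\nabla f_t(x_t)$. Assume $n\ge8T$ and put $d=1$.
- *Zeroth order.* The player chooses two points and sees both values exactly. Assume $n\ge C_1\ell$ for a large absolute constant $C_1$, and put $d=n$.

We first build one hard epoch with a fixed minimizer.

**Lemma 4.** *There is an absolute constant $c_1\in(0,1]$ such that the following holds in both models. Let $\delta,r\in(0,1]$ and $1\le N\le\min\{T,\lceil c_1d/\delta^2\rceil\}$. There is a random sequence of $N$ losses, with a common minimizer $u$ of norm $r$, on which every player has expected regret at least $c\delta rN$. Each loss is $3$-Lipschitz, is WPC with $K=4$, and satisfies*
$$f(x)-f(u)\ge\begin{cases}\delta\|x-u\|/22,&\|x-u\|\le8r,\\ \|x-u\|/2,&\|x-u\|>8r.\end{cases} \tag{7}$$

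*Proof in the first-order model.* We adapt the construction of Nemirovski and Yudin [1983], using the string-guessing analysis of Braun et al. [2017]. Let $k=8N\le16/\delta^2$. The first $k$ coordinates of $u$ are independent and uniform on $\{\pm r/\sqrt k\}$, and the others are zero. In every period use
$$f(x)=\max\Big\{\max_{j\le k}|x_j-u_j|,\ \|(x_{k+1},\dots,x_n)\|,\ \|x\|-r\Big\}.$$
This function is convex and $1$-Lipschitz, hence WPC with $K=1$. It is at least $\|x-u\|/\sqrt{k+1}$ and at least $\|x-u\|-2r$, which gives (7).

Given a query $x$, order its first $k$ coordinates by decreasing $|x_j|$, breaking ties by index. Reveal the $u_j$ in this order, up to and including the first one whose sign differs from that of $x_j$. Count $x_j=0$ as positive. At that coordinate $|x_j-u_j|=|x_j|+r/\sqrt k$, which dominates all later coordinates. So the revealed entries determine $f(x)$ and a subgradient, taken from the first maximal term.

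Unrevealed signs remain independent and uniform. Each query therefore reveals at most two new signs in expectation. By Markov's inequality, with probability at least $3/4$ some sign is still hidden after $N$ queries. In that event every query had a sign disagreement and cost at least $r/\sqrt k\ge\delta r/4$. □

*Proof in the zeroth-order model.* The losses will have a plateau on which two values reveal essentially one bit, and that bit is only slightly biased.

**Step 1: the losses.** Draw $u$ uniformly from the sphere of radius $r$. In each period draw, independently,
$$\beta\sim U[0,1],\qquad \ln(1/\epsilon)\sim U[\Lambda,2\Lambda],\qquad \xi\sim\mathcal N(0,I/n).$$
Here $\Lambda$ is large, and in particular $\epsilon\le\delta/100$. Replace $\xi$ by $0$ if $\|\xi\|>2$, an event of probability at most $e^{-n/2}\le1/(8T)$. With $p(x)=\Pi_{B(0,3r)}(x)$, define
$$h(x)=\xi^\top\Pi_{B(0,r/2)}(x-u)+\delta\|x-u\|,$$
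$$f(x)=\beta+\delta\min\{\|x-u\|,r/2\}+(\|x\|-3r)_++\epsilon\,h(p(x)).$$

Write $e=x-u$ and $\Delta=f(x)-f(u)$. The functions $h\circ p$ and $f$ are $3$-Lipschitz, and $|\epsilon h(p(x))|\le0.03\,\delta\min\{\|e\|,4r\}$. Hence $\Delta\ge0.97\delta\|e\|$ when $\|e\|\le r/2$, and
$$\Delta\ge0.38\,\delta r+(\|x\|-3r)_+\qquad\text{when }\|e\|\ge r/2. \tag{8}$$
This proves (7). We check $\Delta\le4a_f(x)$ in three regions.

- If $0<\|e\|<r/2$, then $\nabla f$ is within $0.03\delta$ of $\delta e/\|e\|$. So $a_f\ge0.9\|e\|$, while $\Delta\le1.03\|e\|$.
- If $\|e\|>r/2$ and $\|x\|<3r$, then $\nabla f=\epsilon\nabla h$, with $\nabla h^\top e=\delta\|e\|$ and $\|\nabla h\|\le3$. So $a_f\ge\delta\|e\|/3$, while $\Delta\le1.03\delta\|e\|$.
- If $\|x\|>3r$, then $\nabla f$ is within $0.03$ of $x/\|x\|$, and $x^\top e/\|x\|\ge\|x\|-r\ge\|e\|/2$. So $a_f\ge0.45\|e\|$, while $\Delta\le\|x\|-r\le\|e\|$.

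On the remaining null set $f$ has kinks. There we put $\nabla f(x)=e$, so that $\Delta\le3\|e\|=3a_f(x)$.

**Step 2: two values reveal only a sign.** Given queries $y,y'$, fix a two-dimensional linear subspace $H$ containing them. It also contains $p=p(y)$ and $p'=p(y')$. Call the period *blind* if $\mathrm{dist}(u,H)\ge r/2$. In a blind period, after subtracting known terms, the feedback is equivalent to
$$\big(\beta+\epsilon h(p),\ \epsilon\|p-p'\|Z\big),\qquad Z=\frac{h(p)-h(p')}{\|p-p'\|}. \tag{9}$$
If $p=p'$, take $Z$ to be an independent $\mathcal N(0,1/n)$ variable and set $q=0$ below.

Let $R=\|p-u\|$, $R'=\|p'-u\|$ and $\kappa=(R-R')/\|p-p'\|$. The law of cosines gives
$$\|p-p'\|^2=(R-R')^2+RR'\Big\|\frac{p-u}R-\frac{p'-u}{R'}\Big\|^2 .$$
Ignoring for now the truncation of $\xi$, the variable $Z$ is therefore Gaussian, with mean $\delta\kappa$ and standard deviation $\frac r{2\sqrt n}\sqrt{(1-\kappa^2)/(RR')}$. Writing $\Phi$ for the standard normal distribution function,
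$$\mathsf P(Z>0)=\Phi(q(u)),\qquad q(u)=\frac{2\delta\sqrt{nRR'}}r\cdot\frac\kappa{\sqrt{1-\kappa^2}} .$$

The number $\kappa$ is the average of $\omega^\top(z-u)/\|z-u\|$ over $z\in[p',p]$, where $\omega=(p-p')/\|p-p'\|\in H$. Whenever $\mathrm{dist}(u,H)\ge r/4$, we have $r/4\le\|z-u\|\le4r$ on this segment. It follows that $\kappa^2\le1-1/256$ and $\|\nabla_u\kappa\|\le4/r$. On that set, then, $|q|\le C\delta\sqrt n$ and $\|\nabla q\|\le C\delta\sqrt n/r$. Define
$$\tilde q(u)=q(u)\min\big\{1,(4\,\mathrm{dist}(u,H)/r-1)_+\big\},$$
with value $0$ where the cutoff vanishes. This function is $C\delta\sqrt n/r$-Lipschitz on the whole sphere, and it equals $q$ in blind periods.

In a blind period, the law of (9) is within total variation distance
$$12e^{-\Lambda}+\mathsf E\big|\ln|Z|\big|/\Lambda$$
of the law of $(\beta,\ \epsilon\|p-p'\|\,\mathrm{sign}Z)$. To see this, first shift the uniform variable $\beta$ given $(\epsilon,\xi)$, and then shift the uniform variable $\ln\epsilon$ given $Z$. The mean of $Z$ lies in $[-1,1]$, and its standard deviation lies in $[1/(128\sqrt n),1/\sqrt n]$. So $\mathsf E|\ln|Z||$ is bounded in terms of $n$ alone. Choose $\Lambda$ to make the distance at most $1/(8T)$.

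Now define an *ideal game*. In every period, blind or not, the player receives the values reconstructed from $(\beta,\epsilon\|p-p'\|s_t)$ as if the period were blind. Here $s_t\in\{\pm1\}$ equals $1$ with conditional probability $\Phi(\tilde q_t(u))$. The real and ideal games can be coupled so that their queries agree up to and including the first period that is not blind. Counting the truncation of $\xi$, the coupling fails with probability at most $1/4$.

**Step 3: the signs carry little information.** In the ideal game, condition on the player's random seed and on all $\beta$ and $\epsilon$. These are independent of $u$. The queries are then functions of earlier signs, and $s=(s_1,\dots,s_N)$ has likelihood $P_u(s)=\prod_t\Phi(s_t\tilde q_t(u))$.

The logarithmic Sobolev inequality for the uniform measure on the sphere of radius $r$ [Mueller and Weissler, 1982] states that every positive Lipschitz function $g$ satisfies
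$$\mathsf E[g\ln g]-\mathsf Eg\,\ln\mathsf Eg\le\frac{r^2}{2(n-1)}\,\mathsf E\frac{\|\nabla g\|^2}g,$$
where the gradient is tangential. As in Aras et al. [2019], we apply it to each $u\mapsto P_u(s)$ and sum over $s$. This bounds the mutual information:
$$I(u;s)\le\frac{r^2}{2(n-1)}\,\mathsf E\Big\|\sum_t\nabla_u\ln\Phi(s_t\tilde q_t(u))\Big\|^2 .$$
Given $u$, the summands are martingale differences. Their conditional second moments are
$$\frac{\Phi'(\tilde q_t)^2}{\Phi(\tilde q_t)\Phi(-\tilde q_t)}\,\|\nabla\tilde q_t\|^2\le\frac{Cn\delta^2}{r^2}.$$
Hence $I(u;s)\le CN\delta^2\le C(c_1n+1)$.

Let $\mathcal A$ be the event that some period is not blind. For a fixed $H$, the variable $\|\Pi_Hu\|^2/r^2$ has law $\mathrm{Beta}(1,(n-2)/2)$, so $\mathsf P(\mathrm{dist}(u,H)<r/2)=2^{2-n}$. Under the product of the marginals of $u$ and $s$, the event $\mathcal A$ thus has probability at most $N2^{2-n}\le e^{-n/2}$. Data processing for relative entropy gives
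$$\mathsf P(\mathcal A)\le\frac{I(u;s)+\ln2}{n/2}\le\frac14$$
when $c_1$ is small and $C_1$ is large.

In the real game, all periods are therefore blind with probability at least $1/2$. By (8), every query then costs at least $0.38\,\delta r$. □

**Theorem 4.** *In either model, let $\theta\in[1,\infty]$, $V_T\ge0$ and $d(1+V_T)\le T$. For every player there is a fixed sequence of $3$-Lipschitz losses, WPC with $K=4$ and satisfying (1), on which the expected regret is at least $c\,\Gamma_\theta(d)$. For finite $\theta$, these losses satisfy the growth condition of Proposition 1(i), and hence Definition 3, with $\mu=8^{-\theta-2}$.*

*Proof.* For finite $\theta$, every choice below has $\delta=r^{\theta-1}$. Then (7) and $\|x-u\|\le2$ give $f(x)-f(u)\ge4\mu\|x-u\|^\theta$. For $\theta=\infty$, read the exponents as limits.

For the first term of (2), assume $V_T>0$ and set
$$\sigma=\frac{c_1dV_T}{2T},\qquad r=\sigma^{\frac1{2\theta-1}},\qquad\delta=\sigma^{\frac{\theta-1}{2\theta-1}}.$$
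Concatenate independent epochs from Lemma 4, each of length $\lceil c_1d/\delta^2\rceil$ except for a possibly shorter last one. The path length is at most $2rT\delta^2/(c_1d)=V_T$. The expected regret is at least $c\delta rT=cT\sigma^{\theta/(2\theta-1)}$.

For the second term, keep the minimizer fixed. If $\theta\ge2$, use one epoch of length $T$ with $\delta=\sqrt{c_1d/T}$ and $r=\delta^{1/(\theta-1)}$. The expected regret is at least $cT(d/T)^{\theta/(2\theta-2)}$. If $\theta<2$, use one epoch of length $\lceil c_1d\rceil$ with $\delta=r=1$, and then repeat its last loss. The expected regret is at least $cd$.

Take the larger of the two bounds. Averaging over the random losses yields a fixed sequence. □

Theorem 3 tolerates flipped comparisons, but it cannot extend to additive noise in the values. Let $u$ be a uniform unit vector and take, in every period,
$$f(x)=\min\{\|x-u\|,1/2\}+\epsilon\|x-u\|,\qquad 0<\epsilon\le1.$$
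Its margin is $\|x-u\|$, so it is WPC with $K=2$ and has order $1$. Add independent standard Gaussian noise to the observed values. As $\epsilon\to0$, the game can be coupled, with probability tending to one, to the game with constant loss $1/2$ until a query enters $B(u,1/2)$. Against the constant loss this happens with probability at most $T2^{2-n}$. So the regret is $\Omega(T)$ whenever $n\ge\ell+3$.

## 6 Concluding Remarks

For Lipschitz WPC losses with two-point feedback, the minimax non-stationary regret is $\Theta(\sqrt{nT(1+V_T)})$ throughout $C_1\log_2T\le n\le T/(1+V_T)$. Attaining it requires no smoothness, no error bound and no knowledge of $V_T$. Under growth or an acute angle condition of fixed order $\theta$, the same algorithm attains the smaller rate $\Gamma_\theta(n)$, which is optimal up to a factor $\log^2T$.

Several questions remain. We do not know whether the factor $\log^2T$ is necessary. The zeroth-order lower bound leaves dimensions below $\log T$ open, and the first-order lower bound concerns only high dimension. Proposition 1(ii) needs minimizers away from the boundary, so for boundary minimizers the error bound of Gao et al. by itself gives us only the first bound of Theorem 3. Finally, our lower bounds are for the growth and angle classes, and smooth losses with a gradient error bound may admit still faster rates.
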